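# Coincidence of metric and Bregman projections in Lebesgue spaces

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine the closed convex subsets of a real space $L_r(\mu)$, with $\mu$ σ-finite and $1<p,r<\infty$, for which the metric projection equals the Bregman projection generated by $\frac1p\|\cdot\|^p$. If $p=r\ne2$, these are exactly the sets defined by a pointwise bound and by submodular bounds on $p$-th power integrals. In this case the metric and relative resolvents of a maximal monotone operator agree, at a common parameter, if and only if the operator is the normal cone of such a set. If $p\ne r$ and the dimension is at least two, only points, balls centred at the origin and the whole space occur. In both cases the same sets are characterized by requiring that the Bregman projection also minimize the reversed Bregman distance.

**Keywords and Phrases:** Metric projection, Bregman projection, metric resolvent, relative resolvent, submodular function, polymatroid.

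**2020 AMS Mathematics Subject Classification:** 47H05, 47H09, 46E30, 52B40.

## 1 Introduction

Let $E$ be a uniformly convex and uniformly smooth real Banach space, let $1<p<\infty$ and $1/p+1/q=1$, and let $J:E\to E^*$ be the derivative of $\frac1p\|\cdot\|^p$. The associated Bregman distance is
$$\Delta_p(x,y)=\tfrac1q\|x\|^p-\langle Jx,y\rangle+\tfrac1p\|y\|^p .$$
A maximal monotone operator $B:E\to2^{E^*}$ has a metric resolvent $M_\lambda^B$ and a relative resolvent $N_\lambda^B$, defined for $\lambda>0$ by
$$z=M_\lambda^Bx\iff J(x-z)\in\lambda Bz,\qquad z=N_\lambda^Bx\iff Jx-Jz\in\lambda Bz. \tag{1.1}$$
We study the following problem:
$$\text{find all } B \text{ such that } M_\lambda^B=N_\lambda^B. \tag{1.2}$$
If $B$ is the normal cone of a nonempty closed convex set $C$, the resolvents are the metric projection $P_Cx=\arg\min_{y\in C}\|x-y\|$ and the Bregman projection $\Pi_Cx=\arg\min_{y\in C}\Delta_p(x,y)$. The problem then reads:
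$$\text{find all } C \text{ such that } P_C=\Pi_C. \tag{1.3}$$

These problems are suggested by the work of Kumar and Tamrakar [12] on split inclusions. Their Theorem 3.1 uses a relative resolvent in one space and a metric resolvent in the other. Their Theorem 4.6 replaces the metric resolvent by an equilibrium resolvent, which is of relative type. Also, the two arguments of $\Delta_p$ appear in one order in their Definition 2.3 and in the other order in their estimate (3.2). Neither exchange has any effect in a Hilbert space with $p=2$. We ask for which constraints this remains true elsewhere.

Alber [1] developed $\Pi_C$, for $p=2$, as a substitute for $P_C$. Schöpfer *et al.* [16] related the two projections and studied them for affine subspaces, and Aoyama *et al.* [2] compared the corresponding classes of firmly nonexpansive mappings. Projections for the reversed distance are treated in [3, 13]. For recent comparisons see [9, 10]. Direct calculation gives $P_C=\Pi_C$ for balls centred at the origin and for order intervals in $L_p$. We know of no earlier classification of the solutions of (1.2) or (1.3) in a non-Hilbert Lebesgue space.

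The answer involves the polymatroids of Edmonds [6]. It is known from Huber and Strassen [8] and Fujishige [7] that submodular constraints lead to common minimizers for many objectives, and our sufficiency proof adapts their construction by nested sets. Converses in $\mathbb R^n$ are due to Kruglyak and Setterqvist [11] and Schoot Uiterkamp [15]. They assume a common minimizer for a whole class of objectives. Here only two objectives are compared, and the measure space need not be finite or atomic.

In Section 3 we solve (1.2) and (1.3) in $L_p(\mu)$, $p\ne2$. In Section 4 we solve (1.3) in $L_r(\mu)$ for $r\ne p$, which includes Alber's generalized projection, and we return to the equilibrium resolvent. Problem (1.2) is not treated for $r\ne p$. Section 5 contains two examples.

## 2 Preliminaries

Throughout, $(X,\mu)$ is σ-finite, $E=L_r(\mu)$ is real, $1<r<\infty$, and $r'$ is the conjugate exponent. Relations between functions or sets hold up to null sets. Put $t^{\langle a\rangle}=|t|^a\operatorname{sgn}t$. Then
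$$Jx=\|x\|^{p-r}x^{\langle r-1\rangle}.$$
This is a homeomorphism onto $L_{r'}(\mu)$, and its inverse is the duality mapping of that space with exponent $q$.

We use the following standard facts (see [1, 5, 14]), valid for every uniformly convex and uniformly smooth norm. The resolvents (1.1) are single-valued and everywhere defined. The sets $Bz$ and $B^{-1}0$ are closed and convex, and $N_\lambda^Bx\to x$ as $\lambda\to0$ for $x$ in the domain $D(B)$. The normal cone
$$\mathcal N_C(z)=\{\nu\in E^*:\langle\nu,y-z\rangle\le0\ \ \forall y\in C\},\qquad z\in C,$$
is maximal monotone, both projections are continuous, and
$$z=P_Cx\iff J(x-z)\in\mathcal N_C(z),\qquad z=\Pi_Cx\iff Jx-Jz\in\mathcal N_C(z). \tag{2.1}$$
Expanding the definition of $\Delta_p$ gives
$$\Delta_p(y,x)=\Delta_p(z,x)+\Delta_p(y,z)-\langle Jy-Jz,x-z\rangle. \tag{2.2}$$

**Lemma 2.1.** *Let $x,y\in E$. For $0\le j\le n$ put $Jx_j=Jy+\frac jn(Jx-Jy)$ and $z_j=\Pi_Cx_j$. Then*
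$$\sum_{j=1}^n\langle Jz_j-Jz_{j-1},z_j-z_{j-1}\rangle\le\frac1n\langle Jx-Jy,\Pi_Cx-\Pi_Cy\rangle .$$

*Proof.* By (2.1) and monotonicity of $\mathcal N_C$, the $j$-th term is at most $\langle Jx_j-Jx_{j-1},z_j-z_{j-1}\rangle$. These bounds telescope. □

**Lemma 2.2.** *If $\Pi_Cx$ minimizes $\Delta_p(\cdot,x)$ over $C$ for every $x\in E$, then $\Pi_C=P_C$.*

*Proof.* We first show that $JC$ is convex, by an argument familiar from the theory of Chebyshev sets (compare [3]). The function
$$h(x)=\sup_{y\in C}\{\langle Jy,x\rangle-\tfrac1q\|y\|^p\}$$
is convex and continuous, and $J\Pi_C$ is a continuous selection of $\partial h$. Hence $h$ is differentiable, and the range of $\partial h$ is $JC$. This range equals $D(\partial h^*)$, which is dense in the convex set $\operatorname{dom}h^*$ by the Brøndsted–Rockafellar theorem [14]. Since $JC$ is closed, it is convex.

Let $z=\Pi_Cx$. Then $Jz$ minimizes $\frac1q\|\xi\|^q-\langle\xi,x\rangle$ over $\xi\in JC$, so $\langle Jy-Jz,x-z\rangle\le0$ for all $y\in C$. By (2.2), $z$ is the only minimizer of $\Delta_p(\cdot,z+t(x-z))$ over $C$, for every $t>0$. The hypothesis therefore gives $J(z+t(x-z))-Jz\in\mathcal N_C(z)$. Divide by $t^{p-1}$ and let $t\to\infty$. We obtain $J(x-z)\in\mathcal N_C(z)$, that is, $z=P_Cx$. □

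For the rest of this section let $r=p\ne2$. Write $y\preceq x$ if $y(x-y)\ge0$, which means that $y$ lies pointwise between $0$ and $x$. A *signed set* is a measurable function $s:X\to\{-1,0,1\}$. Put
$$W_s(x)=\int\big((sx)^+\big)^p\,d\mu .$$
For signed sets with $st\ge0$, let $s\sqcup t=\operatorname{sgn}(s+t)$ and $s\sqcap t=s|t|$. Then $W_s+W_t=W_{s\sqcup t}+W_{s\sqcap t}$.

**Definition 2.3.** *A* rank function *is a map $\rho$ from signed sets to $[0,\infty]$ such that*

1. *$\rho(0)=0$, and $\rho(s)\le\rho(t)$ whenever $s\preceq t$;*
2. *$\rho(s\sqcup t)+\rho(s\sqcap t)\le\rho(s)+\rho(t)$ whenever $st\ge0$;*
3. *$\rho(s)\le\liminf\rho(s_n)$ whenever $s_n\to s$ almost everywhere.*

*A nonempty set $C\subset L_p(\mu)$ is* polymatroidal *if, for some rank function $\rho$ and some $m\in L_p(\mu)$,*
$$C=\{x\in L_p(\mu): m\preceq x,\ \ W_s(x)\le\rho(s)\text{ for all signed sets }s\}. \tag{2.3}$$

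Such a set is closed and convex and contains $m$. The ball of radius $c$ about $0$ corresponds to $m=0$ and $\rho(s)=c^p$ for $s\neq0$. An order interval $[a,b]$ corresponds to $m=a^+-b^-$ and $\rho(s)=\int_{\{s=1\}}(b^+)^p+\int_{\{s=-1\}}(a^-)^p$. In $\ell_p^n$, when $m=0$ and $\rho$ is finite, the map $x\mapsto(|x_i|^p)$ carries the part of $C$ in each orthant onto a polymatroid.

Define
$$g(k)=\big(1+k^{\langle q-1\rangle}\big)^{\langle p-1\rangle}-1,\qquad \psi=\begin{cases}g,&p>2,\\ g^{-1},&p<2,\end{cases}$$
and denote the iterates of $\psi$ by $\psi^n$, $n\in\mathbb Z$.

**Lemma 2.4.** *The map $\psi$ is an increasing homeomorphism of $\mathbb R$ fixing $0$ and $-1$. Moreover:*

1. *As $n\to\infty$, we have $\psi^n(k)\to-1$ for $k<0$, $\psi^n(k)\to\infty$ for $k>0$, and $\psi^{-n}(k)\to0$ for $k>-1$. Each convergence is monotone.*
2. *With $\beta=\min\{p-1,q-1\}<1$, the ratio $\psi(k)/k^{\langle\beta\rangle}$ has a finite positive limit as $k\to0$. Also $\psi(k)/k\to1$ as $|k|\to\infty$.*

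*Proof.* For $p>2$, strict superadditivity of $a\mapsto a^{p-1}$ on $(0,\infty)$ gives $g(k)<k$ on $(-1,0)$ and $g(k)>k$ outside $[-1,0]$. For $p<2$ these inequalities are reversed, so they hold for $g^{-1}$. This proves (1). Part (2) follows from the formulas for $g$ and for $g^{-1}(k)=\big((1+k)^{\langle q-1\rangle}-1\big)^{\langle p-1\rangle}$. □

Given $z\in E$, write each $\nu\in E^*$ as
$$\nu=kJz+\nu^\circ,\qquad \nu^\circ=1_{\{z=0\}}\nu,\qquad k=0\text{ on }\{z=0\}, \tag{2.4}$$
and put $\Psi_z\nu=\psi(k)Jz+\nu^\circ$.

**Lemma 2.5.** *Let $B$ be maximal monotone on $L_p(\mu)$, $p\ne2$, with $M_1^B=N_1^B$, and put $m=N_1^B0$. Then:*

1. *$\Psi_z(Bz)=Bz$ for every $z$;*
2. *$0\in Bm$, and $m\preceq y$ for every $y\in D(B)$.*

*Proof.* Apply (1.1) to $x=z+J^{-1}\nu$. It shows that $\nu\in Bz$ if and only if $J(z+J^{-1}\nu)-Jz\in Bz$. The last expression equals $g(k)Jz+\nu^\circ$ and defines a bijection of $E^*$. This proves (1).

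Let $\omega$ be a measurable function bounded between two positive constants. Then $\omega J$ is the duality mapping of an equivalent weighted norm, so there is a point $z$ with $-\omega Jz\in Bz$. Iterating $\Psi_z$ and using Lemma 2.4(1), we get $-Jz\in Bz$. Hence $z=m$.

Since $Bm$ is closed, it follows that $-\omega Jm\in Bm$ for every bounded $\omega\ge0$. In particular $0\in Bm$. For $\eta\in By$, monotonicity gives $\langle\eta+t1_AJm,y-m\rangle\ge0$ for all measurable $A$ and all $t>0$. Letting $t\to\infty$ yields $m(y-m)\ge0$. □

## 3 Main results

In this section $E=L_p(\mu)$, with $\mu$ σ-finite, $1<p<\infty$ and $p\ne2$. Thus $Jx=x^{\langle p-1\rangle}$.

**Theorem 3.1.** *For a nonempty closed convex set $C\subset L_p(\mu)$, $p\neq2$, the following are equivalent:*

(a) *$P_C=\Pi_C$;*

(b) *$\Pi_Cx$ minimizes $\Delta_p(\cdot,x)$ over $C$ for every $x$;*

(c) *$C$ is polymatroidal.*

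*Proof.* Lemma 2.2 gives (b)⇒(a). Steps 1–5 prove (a)⇒(c), and Steps 6–7 prove that (c) implies (a) and (b).

Assume (a) and put $m=\Pi_C0$. Lemma 2.5 applies to $B=\mathcal N_C$, so $m\preceq y$ for all $y\in C$.

**Step 1:** If $\nu\in\mathcal N_C(z)$, then
$$1_{\{\nu z>0\}}Jz,\qquad -1_{\{\nu z<0\}}Jz,\qquad 1_{\{z=0\}}\nu\quad\text{belong to }\mathcal N_C(z). \tag{3.1}$$

The closed cone $\mathcal N_C(z)$ is invariant under $\Psi_z$ and $\Psi_z^{-1}$. Use the notation (2.4). By Lemma 2.4(2), there is $c>0$ such that
$$\varepsilon^{-1}\Psi_z^{-1}(\varepsilon\nu)\to\nu^\circ,\qquad \varepsilon^{-\beta}\Psi_z(\varepsilon\nu)\to c\,k^{\langle\beta\rangle}Jz\qquad(\varepsilon\downarrow0).$$
Both limits hold in norm, since the functions are dominated by a multiple of $|\nu|+|Jz|$. The first gives the third assertion of (3.1).

Repeating the second gives $k^{\langle\beta^n\rangle}Jz\in\mathcal N_C(z)$ for all $n\geq1$, and hence $(\operatorname{sgn}k)Jz\in\mathcal N_C(z)$. Consequently
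$$\big(\psi^n(1)1_{\{k>0\}}-1_{\{k<0\}}\big)Jz\in\mathcal N_C(z),\qquad n\in\mathbb Z.$$
Letting $n\to-\infty$ gives the second assertion. Dividing by $\psi^n(1)$ and letting $n\to\infty$ gives the first.

**Step 2:** We show that
$$m\preceq x\ \Longrightarrow\ \Pi_Cx\preceq x,\qquad\qquad m\preceq x\preceq y\in C\ \Longrightarrow\ x\in C. \tag{3.2}$$

Let $m\preceq x$, $z=\Pi_Cx$ and $\nu=Jx-Jz$. Put $A=\{\nu z<0\}=\{z\ne0,\ x/z<1\}$. Testing the second normal in (3.1) at $m$ gives $\int_AJz\,(z-m)\le0$. The integrand is nonnegative, so $z=m$ on $A$. Then $x/z\ge1$ on $A$, so $A$ is null. Thus $z\preceq x$.

Suppose also that $x\preceq y\in C$. On $\{\nu z>0\}$ we have $y/z\ge x/z>1$. Testing the first normal in (3.1) at $y$ shows that this set is null. Testing the third gives $\int_{\{z=0\}}|x|^p\le\int_{\{z=0\}}(Jx)y\le0$. Hence $x=z\in C$.

**Step 3:** If $y\in C$ and $y\preceq x$, then $\|y\|\le\|\Pi_Cx\|$.

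Take $x_j$ and $z_j$ from Lemma 2.1. Then $m\preceq x_{j-1}\preceq x_j$ and $z_j\preceq x_j$. Put $A_j=\{z_j\ne x_j\}$. Outside $A_j$ we have $|z_{j-1}|\le|x_j|=|z_j|$. Also $1_{A_j}Jz_j\in\mathcal N_C(z_j)$ by (3.1). Therefore
$$\begin{aligned}\tfrac1p\big(\|z_{j-1}\|^p-\|z_j\|^p\big)&\le\int_{A_j}Jz_{j-1}\,(z_{j-1}-z_j)\\&\le\int_{A_j}(Jz_{j-1}-Jz_j)(z_{j-1}-z_j)\le\langle Jz_j-Jz_{j-1},z_j-z_{j-1}\rangle.\end{aligned}$$
Sum over $j$, apply Lemma 2.1 and let $n\to\infty$.

**Step 4:** Define $\rho(s)=\sup_{y\in C}W_s(y)$. We prove that
$$\nu\in\mathcal N_C(z),\quad\nu z\ge0,\quad s=\operatorname{sgn}\nu\quad\Longrightarrow\quad W_s(z)=\rho(s). \tag{3.3}$$

Fix $y\in C$ and put $Z=\{z=0,\ sy>0\}$. By (3.2), $y1_Z+m1_{Z^c}\in C$. Test the third normal in (3.1) at this point. Since $m=0$ on $\{z=0\}$, we get $\int_Z\nu y\le0$, so $Z$ is null. Thus only $A=\{\nu z>0\}$ contributes to $W_s(y)$.

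For $t\ge1$ put
$$x_t=tz1_A+m1_{A^c},\qquad y_t=s\min\{(sy)^+,t|z|\}1_A+m1_{A^c}.$$
We have $m\preceq x_1\preceq z$ and $m\preceq y_t\preceq y$, so $x_1,y_t\in C$. By (3.1), and because $x_1=z$ on $A$,
$$Jx_t-Jx_1=(t^{p-1}-1)1_AJz\in\mathcal N_C(x_1).$$
Hence $\Pi_Cx_t=x_1$. Since $y_t\preceq x_t$, Step 3 gives $\|y_t\|\le\|x_1\|$. Letting $t\to\infty$, we obtain $W_s(y)\le\int_A|z|^p=W_s(z)$.

**Step 5:** The function $\rho$ is a rank function and (2.3) holds.

Clearly $C$ is contained in the right side of (2.3). If $m\preceq x\notin C$, apply (3.3) to $z=\Pi_Cx\preceq x$ and $\nu=Jx-Jz$. This gives $\rho(s)=W_s(z)<W_s(x)$, which proves (2.3). Properties (1) and (3) of Definition 2.3 hold for each function $s\mapsto W_s(y)$ and pass to the supremum.

For property (2), let $st\ge0$ with $\rho(s),\rho(t)<\infty$. Put $u=s\sqcup t$ and $v=s\sqcap t$. We may assume $um\ge0$, since setting $s=t=0$ on $\{um<0\}$ changes none of the four ranks. The set
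$$C'=\{y\in C: uy\ge0,\ \ y=m\text{ on }\{u=0\}\}$$
is nonempty, closed and convex. Its elements satisfy $\|y\|^p\le\|m\|^p+\rho(s)+\rho(t)$, so it is weakly compact. For $y\in C$, the function $y'=y1_{\{uy>0\}}+m1_{\{uy\le0\}}$ belongs to $C'$ and satisfies $uy'\ge uy$.

Fix a strictly positive $e\in L_q(\mu)$. For $\varepsilon\ge0$, the preceding observation shows that every maximizer of $\langle e(v+\varepsilon u),\cdot\rangle$ over $C'$ is a maximizer over $C$. Choose one, $z_\varepsilon$, for each $\varepsilon>0$. Then $W_u(z_\varepsilon)=\rho(u)$ by (3.3).

Along a sequence $\varepsilon\to0$, the points $z_\varepsilon$ converge weakly to a maximizer $z_0\in C'$ of $\langle ev,\cdot\rangle$. Again by (3.3), $W_v(z_0)=\rho(v)$. Since $W_v$ is weakly lower semicontinuous,
$$\rho(u)+\rho(v)\le\liminf\big(W_u(z_\varepsilon)+W_v(z_\varepsilon)\big)=\liminf\big(W_s(z_\varepsilon)+W_t(z_\varepsilon)\big)\le\rho(s)+\rho(t).$$
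This proves (c).

**Step 6:** Assume (c) and fix $x\in E$. We construct the common projection of $x$, following the method of [7, 8].

Multiplication by a measurable sign preserves all three conditions. So we may assume that $m\ge0$, and that $x\ge0$ on $\{m=0\}$. Write $\rho(A)=\rho(1_A)$. For $0\le\tau\le1$ put
$$u_\tau=\max\{m,\tau x^+\}^p,\qquad F_\tau(A)=\rho(A)-\int_Au_\tau .$$
Note that $0\le u_{\tau'}-u_\tau\le p(\tau'-\tau)|x|^p$ for $\tau\le\tau'$.

The infimum of $F_\tau$ is finite. By submodularity and lower semicontinuity, the nonnegative function $F_\tau-\inf F_\tau$ is countably subadditive. If it is at most $2^{-n}$ on a set $S_n$ for each $n$, it therefore vanishes on $\limsup S_n$. Thus minimizers exist and are closed under countable unions. Since $\mu$ is σ-finite, there is a largest minimizer.

Denote it by $A_\tau$ for dyadic $\tau\in(0,1]$. Put $A_0=\emptyset$, which minimizes $F_0$ because $m\in C$. For $\tau<\tau'$,
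$$F_\tau(A_\tau\cap A_{\tau'})+F_{\tau'}(A_\tau\cup A_{\tau'})\le F_\tau(A_\tau)+F_{\tau'}(A_{\tau'}),$$
so $A_\tau\subset A_{\tau'}$. Define
$$\theta(\xi)=\inf\{\tau:\xi\in A_\tau\}\quad(\inf\emptyset=1),\qquad z=\max\{m,\theta x^+\}.$$

Let $n$ be a power of $2$. Put $B_j=A_{j/n}$ for $0\le j\le n$, $B_{n+1}=X$, and $D_j=B_{j+1}\setminus B_j$. On $D_j$ we have $j/n\le\theta\le(j+1)/n$. For measurable $A$, compare the minimizer $B_j$ with $B_j\cup(A\cap B_{j+1})$ and use submodularity. Since $\rho(B_j)<\infty$, this gives
$$\rho(A\cap B_j)+\int_{A\cap D_j}u_{j/n}\le\rho(A\cap B_{j+1}),\qquad 0\le j\le n.$$
Combining these inequalities and letting $n\to\infty$ yields $\int_Az^p\le\rho(A)$. Hence $W_s(z)\le\rho(s^+)\le\rho(s)$ for all $s$, and $z\in C$.

Comparing the minimizer $B_{j+1}$ with $B_j$ gives
$$\rho(B_{j+1})\le\rho(B_j)+\int_{D_j}u_{(j+1)/n},\qquad0\le j<n.$$
In the limit, $\rho(A_\tau)\le\int_{A_\tau}z^p$ for dyadic $\tau$. For $\tau<1$ we have $\{\theta\le\tau\}=\bigcap_{\tau'>\tau}A_{\tau'}$. It follows that
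$$\int_{\{\theta\le\tau\}}\big((y^+)^p-z^p\big)\le0,\qquad y\in C,\quad0\le\tau<1. \tag{3.4}$$

**Step 7:** The point $z$ solves all three minimization problems.

Fix $y\in C$. By (2.1) and (2.2), it suffices to show that each of
$$I_1=J(x-z)\,(y-z),\qquad I_2=(Jx-Jz)(y-z),\qquad I_3=(x-z)(Jy-Jz)$$
has nonpositive integral. Put $w=(y^+)^p-z^p$.

On $\{\theta=0\}$ we have $z=m\le y^+$, so (3.4) forces $w=0$. There either $y=z$, or $z=0$ and $y\le0\le x$. In both cases $I_i\le0$.

On $\{\theta>0\}$ we have $x\le z/\theta$. Strict inequality occurs only where $z=m>0$, and there $y\ge z$. So replacing $x$ by $z/\theta$ cannot decrease $I_i$. Young's inequality gives $Jz\,(y-z)\le w/p$ and $z(Jy-Jz)\le w/q$. Hence $I_i\le\kappa_i(\theta)w$, where
$$\kappa_1(\theta)=\frac{(\theta^{-1}-1)^{p-1}}p,\qquad\kappa_2(\theta)=\frac{\theta^{1-p}-1}p,\qquad\kappa_3(\theta)=\frac{\theta^{-1}-1}q .$$

For $K>0$, the function $\min\{\kappa_i,K\}$ extends continuously to $[0,1]$, is nonincreasing and vanishes at $1$. It is therefore a positive mixture of the indicators $1_{[0,\tau]}$, $\tau<1$. By (3.4) and Fubini's theorem,
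$$\int_{\{\theta>0\}}\min\{\kappa_i(\theta),K\}\,w\le0 .$$
The integrand is bounded below by the integrable function $\min\{I_i,0\}$. Fatou's lemma, as $K\to\infty$, gives $\int I_i\le0$. □

We next show that normal cones are the only solutions of (1.2).

**Theorem 3.2.** *Let $B$ be maximal monotone on $L_p(\mu)$, $p\ne2$, with resolvents (1.1). Then $M_\lambda^B=N_\lambda^B$ for some $\lambda>0$ if and only if $B=\mathcal N_C$ for a polymatroidal set $C$. In that case equality holds for every $\lambda>0$.*

*Proof.* By Theorem 3.1, it suffices to show that equality for one $\lambda$ forces $B$ to be a normal cone. Replacing $B$ by $\lambda B$, assume $M_1^B=N_1^B$, and take $m$ from Lemma 2.5. Let $x\succeq m$ and $t>0$, and put
$$z=N_t^Bx,\qquad\nu=(Jx-Jz)/t=kJz+\nu^\circ\in Bz.$$

**Step 1:** We show that $k>-1$ and $\nu^\circ\in Bz$.

Since $m\preceq z$, we have $Jz\,(z-m)\ge0$ and $\nu^\circ(z-m)=0$. Monotonicity, applied to $\Psi_z^{-n}\nu\in Bz$ and $0\in Bm$, gives $\int\psi^{-n}(k)Jz\,(z-m)\ge0$. On $A=\{k\le-1\}$ we have $\psi^{-n}(k)\le-1$. By Lemma 2.4(1) and dominated convergence,
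$$\int_AJz\,(z-m)\le\int_{A^c}\psi^{-n}(k)Jz\,(z-m)\longrightarrow0 .$$
Thus $z=m$ on $A$. But then $x/z\ge1$ and $k\ge0$ on $A$, so $A$ is null. Consequently $\Psi_z^{-n}\nu\to\nu^\circ$, and $\nu^\circ\in Bz$.

When $t=1$, the inequality $k>-1$ says that $x/z>0$ on $\{z\ne0\}$. So, for every $x\succeq m$, the function $N_1^Bx$ vanishes wherever $x$ does.

**Step 2:** We show that $0\in Bz$.

Put $y=N_1^Bz$. By the last observation, $y=0$ on $\{z=0\}$. Since $\nu^\circ\in Bz$ and $Jz-Jy\in By$, monotonicity gives
$$\langle Jz-Jy,z-y\rangle\le\langle\nu^\circ,z-y\rangle=0 .$$
Hence $y=z$ and $0\in Bz$.

**Step 3:** We identify $B$.

Every $x\in D(B)$ satisfies $x\succeq m$ and $x=\lim_{t\to0}N_t^Bx$. By Step 2, $D(B)$ equals the closed convex set $C=B^{-1}0$. Monotonicity gives $B\subset\mathcal N_C$, and maximality gives equality. □

Theorem 3.1 takes a simple form for symmetric sets. Let $x^*$ denote the decreasing rearrangement of $|x|$.

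**Corollary 3.3.** *Let $p\ne2$, and let $C$ be a nonempty closed convex proper subset of $L_p[0,1]$ such that $x\in C$ and $y^*=x^*$ imply $y\in C$. Then $P_C=\Pi_C$ if and only if*
$$C=\Big\{x:\int_0^t(x^*)^p\le\phi(t)\ \text{ for }0<t\le1\Big\}$$
*for some nondecreasing concave function $\phi:(0,1]\to[0,\infty)$.*

*Proof.* Suppose $P_C=\Pi_C$. Here $m=0$, and the rank function from Step 4 of Theorem 3.1 is $\rho(s)=\phi(\mu\{s\ne0\})$, where $\phi(t)=\sup_{x\in C}\int_0^t(x^*)^p$. Submodularity gives
$$\phi(a)+\phi(b)\le2\phi\big(\tfrac{a+b}2\big),\qquad0\le a\le b\le1.$$
Since $C\ne E$, the function $\phi$ is finite at some positive point, and hence everywhere. Being monotone and midpoint concave, it is concave.

Conversely, any $\phi$ as in the statement, with $\phi(0)=0$, defines a rank function by the same formula. □

For $p<a<\infty$, the choice $\phi(t)=t^{1-p/a}$ gives the unit ball of a standard norm on weak $L_a$. The two projections of $L_p[0,1]$ onto this ball therefore agree. They do not agree for the unit ball of $L_a$, which has the same function $\phi$ but is strictly smaller.

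## 4 Duality mappings with a different exponent

We now let $E=L_r(\mu)$ with $r\ne p$. The factor $\|x\|^{p-r}$ in $J$ couples the coordinates, and far fewer sets solve (1.3).

**Lemma 4.1.** *Let $r\neq p$ and $z\in E\setminus\{0\}$. Let $U\subset E$ and $V=JU$ be nonzero closed cones, at least one of them convex, such that*
$$J(z+U)=Jz+V. \tag{4.1}$$
*Then $Jz\in V$ or $-Jz\in V$.*

*Proof.* The statement is unchanged on passing to $E^*$ and $J^{-1}$, so assume $r\ge2$. After scaling and an isometric change of density and sign, $z=Jz=\mathbf 1$ is the indicator of a set $S$ of measure one. Write $\bar h=\int_Sh$. For $x\ne0$,
$$J'(x)h=(r-1)\|x\|^{p-r}|x|^{r-2}h+(p-r)\|x\|^{-p}\langle Jx,h\rangle Jx. \tag{4.2}$$
We first suppose $r>2$.

**Step 1:** We find an element of $V$ with finitely many values.

Put $Lh=J'(\mathbf 1)h=\big((r-1)h+(p-r)\bar h\big)\mathbf 1$. On $L_2(S)$ this operator is symmetric and positive definite, with spectrum in $\{r-1,p-1\}$. Differentiating (4.1) gives $LU\subset V$, so $(Lh)^{\langle r'-1\rangle}\in U$ whenever $h\in U$.

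Some element of $U$ is not identically zero on $S$. Indeed, if $0\ne h\in U$ vanishes on $S$, then $J^{-1}(J(\mathbf 1+h)-\mathbf 1)\in U$ does not, because $\|\mathbf 1+h\|^{p-r}\ne1$. Hence $U$ contains a unit vector $h_0$ supported in $S$.

Apply the nonlinear power method (compare [4]):
$$a_n=\|Lh_n\|_{r'},\qquad h_{n+1}=(Lh_n/a_n)^{\langle r'-1\rangle}\in U.$$
All $h_n$ are unit vectors. With $Q_n=\langle Lh_n,h_n\rangle\le a_n=\langle Lh_n,h_{n+1}\rangle$, we have
$$0\le\langle L(h_{n+1}-h_n),h_{n+1}-h_n\rangle\le Q_{n+1}-Q_n .$$
Since $Q_n$ is bounded, $h_{n+1}-h_n\to0$ in $L_2(S)$. Also $a_n\ge Q_0>0$, so $\{h_n\}_{n\ge1}$ is bounded in $L_{r(r-1)}(S)$.

On $S$, each $h_n$ is an increasing function of $h_0$. The theorems of Helly and Vitali give a subsequence converging in $L_r$ to a unit vector $h\in U$. For some $a>0$ it satisfies
$$a\,h^{\langle r-1\rangle}-(r-1)h=(p-r)\bar h\quad\text{on }S.$$
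This scalar equation has at most three solutions, of which at most two are nonnegative.

Put $k^0=h^{\langle r-1\rangle}\in V$. If $k^0$ is constant on $S$, we are done. Otherwise let $H$ be the space of functions supported in $S$ and constant on its level sets there. Then $\dim H$ is $2$ or $3$. The map $J$ carries $H$ onto itself and is a local diffeomorphism of $H$ at $\mathbf 1$. So (4.1) gives $V\cap H=L(U\cap H)$, and $V\cap H$ is convex.

Let $O$ consist of the $k\in H$ that are nonconstant on $S$ and, if $\dim H=3$, take a negative value. It is open in $H$ and contains $k^0-t\mathbf 1$ for all $t\ge0$.

**Step 2:** Let $k\in V\cap O$ and $y\in H$ satisfy $\langle\nu,y\rangle\le0=\langle k,y\rangle$ for all $\nu\in V\cap H$. We show that $\bar y=0$.

For $\tau>0$ put $x=J^{-1}(\mathbf 1+\tau k)$. By (4.1), the function $t\mapsto\langle J(\mathbf 1+t(x-\mathbf 1)),y\rangle$ on $(0,\infty)$ has a maximum at $t=1$. Hence $\langle J'(x)(x-\mathbf 1),y\rangle=0$. With $D(\tau)=\|\mathbf 1+\tau k\|_{r'}^{r'}$, formula (4.2) turns this into
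$$\bar y\;\frac{(p-1)D(\tau)^{q/r'}-(p-r)(1+\tau\bar k)}{(r-1)D(\tau)}=\int_S|1+\tau k|^{2-r'}y. \tag{4.3}$$

The left side is $C^1$ on $\mathbb R$, since $D$ is positive and $C^1$. The right side is $\sum_jc_j|1+\tau k_j|^{2-r'}$, where the $k_j$ are the distinct values of $k$ on $S$ and $c_j=\int_{S\cap\{k=k_j\}}y$. By analyticity, (4.3) also holds on the interval around $0$ where all $1+\tau k_j$ are positive.

Because $0<2-r'<1$, the function $|1+\tau k_j|^{2-r'}$ has infinite one-sided derivatives at $\tau=-1/k_j$. Therefore $c_j=0$ if $k_j<0$, and also if $k_j$ is the largest value and is positive. By the definition of $O$, at most one $c_j$ is nonzero.

If $\bar y\ne0$, that coefficient equals $\bar y$, and $\langle k,y\rangle=0$ forces the corresponding $k_j$ to be $0$. Then (4.3) becomes
$$(p-1)D(\tau)^{q/r'}-(p-r)(1+\tau\bar k)=(r-1)D(\tau),\qquad\tau>0. \tag{4.4}$$
As $\tau\to\infty$, the two sides have orders $\tau^q$ and $\tau^{r'}$. This contradicts $p\ne r$.

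**Step 3:** We show that $-\mathbf 1\in V$.

Otherwise $t_0=\max\{t\ge0:k^0-t\mathbf 1\in V\}$ is finite. Take $t$ slightly larger than $t_0$, and let $k$ be the $L_2$-nearest point of $V\cap H$ to $k^0-t\mathbf 1$. Then $k\in O$, and $y=k^0-t\mathbf 1-k\ne0$ satisfies the hypothesis of Step 2. So $\bar y=0$ and
$$0<\|y\|_2^2=\langle k^0-t\mathbf 1,y\rangle=\langle k^0,y\rangle\le0,$$
a contradiction.

Finally let $r=2$. Then $U=V$ is convex. Unless $V\subset\mathbb R\mathbf 1$, take $H=E$, $O=E\setminus\mathbb R\mathbf 1$ and any $k^0\in V\cap O$. The right side of (4.3) is now $\bar y$, so $\bar y\ne0$ leads directly to (4.4). Step 3 is unchanged. □

**Theorem 4.2.** *Let $E=L_r(\mu)$ have dimension at least two, with $1<p,r<\infty$ and $p\ne r$. For a nonempty closed convex set $C\subset E$, the following are equivalent:*

(a) *$P_C=\Pi_C$;*

(b) *$\Pi_Cx$ minimizes $\Delta_p(\cdot,x)$ over $C$ for every $x$;*

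(c) *$C$ is a point, a closed ball centred at $0$, or $E$.*

*Proof.* By (2.1) and (2.2), radial projection onto a centred ball solves all three minimization problems. Thus (c)⇒(b), and Lemma 2.2 gives (b)⇒(a).

Assume (a) and $C\ne E$, and put $m=P_C0$. Consider the open set
$$G_0=\{x\notin C:\|\Pi_Cx\|>\|m\|\}.$$
For $x\in G_0$ and $z=\Pi_Cx$, the nonzero cones $V=\mathcal N_C(z)$ and $U=J^{-1}V$ satisfy (4.1), by (2.1). Since $z\ne m$, we have $-Jz\notin V$. Lemma 4.1 gives $Jz\in\mathcal N_C(z)$.

If the segment $[Jy,Jx]$ lies in $JG_0$, the points of Lemma 2.1 therefore satisfy
$$\tfrac1p\big(\|z_{j-1}\|^p-\|z_j\|^p\big)\le\langle Jz_{j-1},z_{j-1}-z_j\rangle\le\langle Jz_j-Jz_{j-1},z_j-z_{j-1}\rangle.$$
Summing and letting $n\to\infty$ gives $\|\Pi_Cy\|\le\|\Pi_Cx\|$, and symmetry gives equality. So the continuous function $\|\Pi_C(\cdot)\|$ on $E\setminus C$ is locally constant wherever it exceeds its lower bound $\|m\|$. It is thus constant on each component of $E\setminus C$.

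Let $G$ be a component and $c$ the corresponding constant. Since $\partial G\subset C$, the boundary of $G$ lies in the sphere $\{\|x\|=c\}$. Every component contains an open half-space and is therefore unbounded. The connected set $\{\|x\|>c\}$ meets $G$ and misses $\partial G$, so it lies in $G$. Hence $G=E\setminus C$.

The open ball $\{\|x\|<c\}$ also misses $\partial G$, so it lies in $C$ or in $G$. In the first case, with $c>0$, the set $C$ is the closed ball. Otherwise $C$ lies in the sphere and is a point, by strict convexity. □

Taking $p=2$ shows that, in $L_r(\mu)$ with $r\ne2$ and dimension at least two, Alber's generalized projection equals the metric projection only for the sets in (c).

### 4.1 Equilibrium problem

For a bifunction $f$ on a closed convex set $Q$, the equilibrium resolvent used in [12] sends $x$ to the point $z\in Q$ such that $f(z,y)+\frac1\lambda\langle Jz-Jx,y-z\rangle\ge0$ for all $y\in Q$. When $f=0$, it equals $\Pi_Q$ and the solution set is $Q$. The derivation of estimate (3.4) of [12] uses the following property of the resolvent $M$ in the second space:
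$$\langle J(x-Mx),Mx-y\rangle\ge0,\qquad x\in E,\ y\in Q. \tag{4.5}$$
By (2.1), for $M=\Pi_Q$ this says exactly that $\Pi_Q=P_Q$. Theorems 3.1 and 4.2 give the following.

**Corollary 4.3.** *Let $Q$ be a nonempty closed convex subset of $E=L_r(\mu)$, $\dim E\ge2$. The equilibrium resolvent of the zero bifunction on $Q$ satisfies (4.5) precisely in these cases:*

1. *$p=r=2$;*
2. *$p=r\ne2$ and $Q$ is polymatroidal;*
3. *$p\ne r$ and $Q$ is a point, a closed ball centred at $0$, or $E$.*

This identifies when (4.5) is available for Theorem 4.6 of [12] with $f_2=0$. It does not assert that the algorithm there diverges for every other $Q$.

## 5 Numerical examples

**Example 1.** Let $p=r=3$ and $E=\ell_3^3$, and put
$$C=\{y:|y_1|^3+|y_2|^3\le2,\ \ |y_2|^3+|y_3|^3\le2\}.$$
Each inequality alone defines a polymatroidal set. At $z=(1,1,1)$, the normal cone of $C$ is $\{(a,a+b,b):a,b\ge0\}$. For $x=(4,6,5)$,
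$$J(x-z)=(9,25,16),\qquad Jx-Jz=(15,35,24).$$
The first vector is normal and the second is not. Thus $P_Cx=z\ne\Pi_Cx$.

Now add the constraints $|y_2|\le1$ and $\|y\|^3\le3$. The ranks do not depend on signs, and they are listed in Table 1.

| Support | $\{1\}$ | $\{2\}$ | $\{3\}$ | $\{1,2\}$ | $\{2,3\}$ | $\{1,3\}$ | $\{1,2,3\}$ |
|---|---|---|---|---|---|---|---|
| $\rho$ | 2 | 1 | 2 | 2 | 2 | 3 | 3 |

Table 1

This function is submodular, so the projections onto the smaller set agree everywhere. For the point above, agreement is confirmed by
$$(15,35,24)=15(1,1,1)+9(0,1,1)+11(0,1,0).$$

**Example 2.** Let $C$ be the diagonal of $\ell_p^2$, $p\ne2$. For every $x$, both $\|x-\cdot\|$ and $\Delta_p(\cdot,x)$ are minimized over $C$ at $\frac{x_1+x_2}2(1,1)$. However, $\Pi_C(1,0)=2^{-1/(p-1)}(1,1)$. So agreement of the metric projection with the projection for the reversed distance is strictly weaker than the conditions of Theorem 3.1. We do not classify the sets with this weaker property.
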